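\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\btheta}{\bm{\Theta}}
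\newcommand{\bdelta}{\bm{\Delta}}
\newcommand{\bgamma}{\bm{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\tod}{\xrightarrow{\mathscr{D}}}
\newcommand{\topr}{\xrightarrow{\prob}}

\begin{document}

\title{An elementary proof of asymptotic normality\\ for weakly dependent errors-in-variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{total least squares} (TLS) estimate is studied in a linear \emph{errors-in-variables} (EIV) model with non-stationary $\alpha$- or $\varphi$-mixing errors. Pe\v{s}ta (2013) deduced its asymptotic normality from two strong consistency theorems and two different limit theorems for mixing sequences. We give one short proof for both kinds of mixing, which takes nothing from the theory of mixing except the classical covariance inequalities. The $\varphi$-mixing theorem is obtained in full. The $\alpha$-mixing theorem is false as stated: its condition $\delta>2/\omega$, which links the mixing rate to the moment order, has to be $\delta>4/\omega$. We prove the theorem whenever $\delta>4/\omega$ and give a counterexample whenever $\delta\le4/\omega$. The design need not be bounded in either theorem.
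\end{abstract}

\noindent\emph{Keywords:} errors-in-variables, total least squares, mixing, moment inequality, asymptotic normality

\noindent\emph{Classification:} 62E20, 62J05, 60F05

\section{Introduction}
The aim of this paper is a short and self-contained proof of the two asymptotic normality theorems of \citet[Theorems~2.3 and~2.4]{Pesta13}. One constant in the first of them must be corrected, and we show that the correction is the least possible. Statements from that paper are quoted from its arXiv version.

\subsection{Errors-in-variables model}
We observe an $n\times p$ matrix $\bX$ and an $n$-vector $\bY$ given by
\begin{equation}\label{EIV}\tag{E}
\bY=\bZ\bbeta+\beps,\qquad \bX=\bZ+\btheta .
\end{equation}
The parameter $\bbeta\in\mathbb{R}^p$ and the non-random design $\bZ$ are unknown, and $\btheta$, $\beps$ are random errors. The design satisfies
\begin{equation}\label{delta}\tag{D}
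n^{-1}\bZ^\top\bZ\to\bdelta,\qquad \bdelta\text{ positive definite}.
\end{equation}
Let $\bw_i$, $\bz_i$ and $\be_i$ be the $i$-th rows of $[\bX,\bY]$, $\bZ$ and $[\btheta,\beps]$, written as column vectors. Put $\bB:=[\bI,\bbeta]$ and $\bb:=[\bbeta^\top,-1]^\top$. Then
\[
\bw_i=\bmu_i+\be_i\quad\text{with}\quad\bmu_i:=\bB^\top\bz_i,\qquad\text{and}\qquad\bB\bb=\zero .
\]

\subsection{Weak dependence}
For a sequence $\xi=\{\xi_i\}_{i\ge1}$ of random elements and $h\ge1$, let
\[
\alpha(\xi,h):=\sup|\prob(A\cap B)-\prob(A)\prob(B)|,\qquad
\varphi(\xi,h):=\sup|\prob(B\mid A)-\prob(B)|.
\]
The suprema run over $i\ge1$, $A\in\sigma(\xi_1,\dots,\xi_i)$ with $\prob(A)>0$, and $B\in\sigma(\xi_{i+h},\xi_{i+h+1},\dots)$. The sequence is \emph{$\alpha$-mixing} or \emph{$\varphi$-mixing} if the respective coefficient tends to zero as $h\to\infty$. Clearly $\alpha\le\varphi$, and neither coefficient increases when each $\xi_i$ is replaced by a measurable function $f_i(\xi_i)$.

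Write $\|U\|_s:=(\E|U|^s)^{1/s}$. Let the real variables $U$ and $V$ be measurable with respect to the first and the second of the above $\sigma$-fields. The \emph{covariance inequalities} of Davydov and Ibragimov \citep[Appendix~III]{HH} state that, whenever the norms are finite,
\begin{align}
|\Cov(U,V)|&\le 8\,\alpha(\xi,h)^{1-2/s}\,\|U\|_s\|V\|_s,\qquad 2<s\le\infty,\label{cova}\\
|\Cov(U,V)|&\le 2\,\varphi(\xi,h)^{1/2}\,\|U\|_2\|V\|_2.\label{covp}
\end{align}
The proofs use no other result on mixing.

\subsection{Error structure of the EIV model}\label{errors}
As in \citet[Section~1.3]{Pesta13}, the following assumptions are part of the EIV model.
\begin{itemize}
\item[(M1)] $\E\be_i=\zero$ and $\Var\be_i=\sigma^2\bI$ for all $i$, where $\sigma^2>0$.
\item[(M2)] The sequence of rows $\{\be_i\}_{i\ge1}$ is $\alpha$-mixing, at an arbitrary rate. This includes $\varphi$-mixing rows.
\item[(M3)] The columns $e_{\circ j}:=\{e_{ij}\}_{i\ge1}$, $j=1,\dots,p+1$, are pairwise independent sequences.
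\end{itemize}
That paper also assumes that each row has a density, which we do not need.

\subsection{Total least squares estimate}\label{tls}
The TLS estimate $\widehat\bbeta$ is the parameter that can be made to fit the data exactly by the smallest change of $[\bX,\bY]$ in the Frobenius norm \citep{GVL}. Put
\[
\bM_n:=\frac1n\sum_{i=1}^n\bw_i\bw_i^\top .
\]
Projecting every row onto the hyperplane $\bc^\perp$ costs $n\,\bc^\top\bM_n\bc/\bc^\top\bc$ in squared norm. So $[\widehat\bbeta^\top,-1]^\top$ minimizes this Rayleigh quotient among vectors $\bc$ with last coordinate $-1$. If one such vector spans the eigenspace of the smallest eigenvalue $\lambda_n$ of $\bM_n$, it gives the unique TLS estimate. We shall see that this happens with probability tending to one, so the value assigned to $\widehat\bbeta$ otherwise is immaterial.

\subsection{Earlier asymptotics of the TLS estimate}
For independent errors, consistency and asymptotic normality go back to \citet{Gleser} and \citet{Gallo}. \citet{KT} treat a multivariate response, also with independent rows, and do not require a bounded design.

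For mixing errors, the proof of \citet{Pesta13} relies on the two strong consistency theorems of \citet{Pesta11}, the invariance principle of \citet{Herrndorf}, the central limit theorem of \citet{Utev}, and a bound for the mixing coefficients of independent sequences taken jointly \citep[Theorem~5.2]{Bradley}. The closest later result known to us is \citet[Theorem~4]{QCC}. It concerns random fields, assumes a mixing rate for the whole rows, and rests on the law of large numbers and the central limit theorem of \citet{JP}. Our proof uses none of these theorems.

\section{Asymptotic Normality}
Two lemmas carry the probabilistic part of the argument. The first is the only place where the two kinds of mixing are distinguished. Complete proofs are given in the Appendix.

\begin{lemma}[Moment inequality]\label{moment}
Let $\xi_1,\xi_2,\dots$ be centered, with $\sup_i\|\xi_i\|_r<\infty$ for some $r\in(2,\infty)$. Suppose that $\alpha(\xi,h)=\Oo(h^{-\gamma})$ for some $\gamma>r/(r-2)$, or that $\sum_h\varphi(\xi,h)^{1/2}<\infty$. Then there are $q>2$ and $C<\infty$ such that, for all $n$ and all real $a_1,\dots,a_n$,
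\[
\Big\|\sum_{i=1}^na_i\xi_i\Big\|_q^2\le C\sum_{i=1}^na_i^2 .
\]
\end{lemma}

\begin{lemma}[Blocking]\label{blocks}
Let $\rho_1,\rho_2,\dots$ be centered and $\alpha$-mixing. Let $q>2$, and let $\nu_i\ge0$ be numbers whose averages $n^{-1}\sum_{i\le n}\nu_i$ have a finite limit $\nu$. Suppose that
\begin{equation}\label{key}
\Big\|\sum_{i\in I}\rho_i\Big\|_q^2\le\sum_{i\in I}\nu_i\qquad\text{for every finite }I\subset\mathbb{N}.
\end{equation}
If $n^{-1}\Var\sum_{i\le n}\rho_i\to v>0$, then $n^{-1/2}\sum_{i\le n}\rho_i\tod\N(0,v)$.
\end{lemma}

Neither lemma is new in substance. Bounds like the first are due to \citet{Yokoyama}, \citet[Theorem~2.5]{Rio} and \citet{DD}. We borrow Rio's device of telescoping a derivative along the partial sums. Since the constant is irrelevant here, convexity can replace the Taylor expansion. The second lemma is Bernstein's block method as used by \citet{Rosenblatt}; see \citet{Volny} for a criterion in terms of uniform integrability.

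Both main theorems assume that, for some $\omega_1,\dots,\omega_{p+1}>0$,
\begin{equation}\label{mom}
\sup_i\E|e_{ij}|^{4+\omega_j}<\infty,\qquad j=1,\dots,p+1,
\end{equation}
and that the \emph{long-run variance} exists:
\begin{equation}\label{longrun}
n^{-1}\Var\big([\bX,\bY]^\top[\bX,\bY]\,\bb\big)\to\beth,\qquad\beth\text{ positive definite}.
\end{equation}

\begin{theorem}[$\alpha$-mixing errors]\label{thma}
In the EIV model, assume \eqref{delta}, \eqref{mom} and \eqref{longrun}. Suppose that for each $j=1,\dots,p+1$,
\[
\alpha(e_{\circ j},h)=\Oo(h^{-1-\delta_j})\qquad\text{for some }\delta_j>4/\omega_j .
\]
Then
\begin{equation}\label{limit}
\sqrt n\,(\widehat\bbeta-\bbeta)\tod\N(\zero,\bgamma\beth\bgamma^\top),\qquad
\bgamma:=\bdelta^{-1}(\bI+\bbeta\bbeta^\top)^{-1}\bB .
\end{equation}
\end{theorem}

The limiting covariance is positive definite because $\bgamma$ has rank $p$. It has the same sandwich form as in \citet[Theorem~4]{QCC}.

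\begin{theorem}[$\varphi$-mixing errors]\label{thmp}
In the EIV model, assume \eqref{delta}, \eqref{mom} and \eqref{longrun}. If $\sum_h\varphi(e_{\circ j},h)^{1/2}<\infty$ for each $j=1,\dots,p+1$, then \eqref{limit} holds.
\end{theorem}

\section{Conclusions}
A single moment inequality, applied to one column of errors at a time, suffices for the asymptotic normality of the TLS estimate. It makes $\bM_n$ converge in probability, which is enough to linearize the estimate without first proving its consistency. It also gives Lyapunov's condition for block sums, which reduces the problem to independent variables. Its weights $a_i$ absorb both the design and the second factor in a product of two errors. This is why the design may be unbounded and why pairwise independence is enough.

\subsection{Discussion}
Theorem~\ref{thmp} contains the $\varphi$-mixing theorem of \citet{Pesta13}, which assumes in addition that the design is bounded. The $\alpha$-mixing theorem of that paper is stated for a bounded design under the condition
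\[
\delta>2/\omega,\qquad\text{where }\delta:=\min_j\delta_j,\quad\omega:=\min_j\omega_j .
\]
Its proof applies a central limit theorem to quadratic functions of the errors. These have moments of order $2+\omega/2$ only, so that step actually uses $\delta>4/\omega$. Theorem~\ref{thma} covers all of this range. We do not prove the statement for $2/\omega<\delta\le4/\omega$, because it is false there.

\begin{proposition}[The constant 4 is exact]\label{exa}
Let $\delta,\omega>0$ and $\delta\le4/\omega$. There is an EIV model with $p=1$, a bounded design and absolutely continuous rows, which satisfies \eqref{delta}, \eqref{mom} with $\omega_1=\omega_2=\omega$, \eqref{longrun}, and $\alpha(\{\be_i\},h)\le h^{-1-\delta}$, but in which $\sqrt n(\widehat\beta-\beta)$ has no normal limit.
\end{proposition}

The threshold is the familiar one for partial sums of strongly mixing variables; see \citet{DMR} for stationary counterexamples. The proposition shows that the EIV structure and \eqref{longrun} do not move it.

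The original proof also applies \citet[Theorem~5.2]{Bradley}, which requires \emph{mutually} independent columns. In that case the $\alpha$-coefficient of the rows is at most the sum of those of the columns, so (M2) is automatic and our theorems apply. For columns that are only pairwise independent, the mixing assumption in the model must concern the whole rows, as it does in (M2).

\begin{proposition}[Mixing of the rows is needed]\label{exb}
There is a model \eqref{EIV} with $p=2$, a bounded design, standard normal rows and i.i.d.\ entries within each column, which satisfies {\rm(M1)}, {\rm(M3)}, \eqref{delta} and \eqref{longrun}, but in which $\sqrt n(\widehat\bbeta-\bbeta)$ has no normal limit.
\end{proposition}

The two propositions play no part in the proof of the theorems.

\appendix
\section{Appendix}
Throughout, $C$ denotes a finite constant that may change from line to line. It never depends on the sample size, the indices, the index set or the weights $a_i$.

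\subsection{Proof of asymptotic normality}

\begin{proof}[Proof of Lemma~\ref{moment}]
In the $\alpha$-mixing case, choose $s\in(2,r)$ with $\gamma(1-2/s)>1$ and put $c(h):=8\alpha(\xi,h)^{1-2/s}$. In the $\varphi$-mixing case, put $s:=2$ and $c(h):=2\varphi(\xi,h)^{1/2}$. Let $c(0):=1$. In both cases $\sum_hc(h)<\infty$. Define $q$ by
\[
\frac1r+\frac{q-2}{q}=\frac1s .
\]
Since $2\le s<r$, we have $2<q<r$.

Let $S_k:=\sum_{i\le k}a_i\xi_i$ and $M:=\max_{k\le n}\|S_k\|_q<\infty$. Put $f(x):=|x|^q$ and $D_i:=f'(S_i)-f'(S_{i-1})$, where $S_0=0$. The mean value theorem and then H\"older's inequality give
\[
|D_i|\le q(q-1)\,|a_i\xi_i|\,(|S_i|+|S_{i-1}|)^{q-2},\qquad
\|D_i\|_s\le C|a_i|M^{q-2}.
\]
By convexity, $f(S_k)-f(S_{k-1})\le f'(S_k)\,a_k\xi_k$, and $f'(S_k)=\sum_{i\le k}D_i$. Since $D_i$ is a function of $\xi_1,\dots,\xi_i$ and $\xi_k$ is centered, we have $|\E D_i\xi_k|\le c(k-i)\|D_i\|_s\|\xi_k\|_s$. This is \eqref{cova} or \eqref{covp} for $i<k$, and it follows from the Cauchy--Schwarz inequality for $i=k$. Hence, for every $m\le n$,
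\[
\E|S_m|^q\le\sum_{i\le k\le m}a_k\,\E D_i\xi_k
\le CM^{q-2}\sum_{i\le k\le n}c(k-i)\,|a_ia_k|
\le CM^{q-2}\sum_{i\le n}a_i^2,
\]
where the last step uses $2|a_ia_k|\le a_i^2+a_k^2$. Taking the maximum over $m$ gives $M^2\le C\sum_{i\le n} a_i^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{blocks}]
Put $g:=\lceil\sqrt n\,\rceil$ and $\eta:=n^{-1}\max_{m\le n}|\sum_{i\le m}(\nu_i-\nu)|$. Then $\eta\to0$, and $\sum_{i\in I}\nu_i\le\nu|I|+2n\eta$ for every interval $I\subset\{1,\dots,n\}$. Choose integers $k=k_n\to\infty$ so slowly that
\[
k\,\big(g/n+\eta+\alpha(\rho,g)^{1-2/q}\big)\to0 .
\]
For large $n$, cut $\{1,\dots,n\}$ into $k$ intervals whose lengths differ by at most one, and delete the last $g$ indices of each. Let $U_l$ be the sum of $n^{-1/2}\rho_i$ over what remains of the $l$-th interval. By \eqref{key},
\[
\|U_l\|_q^2\le C/k,\qquad
\Big\|n^{-1/2}\sum_{i\le n}\rho_i-\sum_{l}U_l\Big\|_2^2\le k(\nu g/n+2\eta)\to0 .
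\]
So it suffices to treat $\sum_lU_l$, whose variance tends to $v$. By \eqref{cova},
\[
\sum_{l\ne m}|\E U_lU_m|\le Ck\,\alpha(\rho,g)^{1-2/q}\to0,
\]
and therefore $\sum_l\E U_l^2\to v$. Also $\sum_l\E|U_l|^q\le Ck^{1-q/2}\to0$. Lyapunov's theorem, applied to independent copies of the $U_l$, gives $\prod_l\E\exp(\mathrm{i}uU_l)\to\exp(-vu^2/2)$ for every real $u$. Finally, split off one block at a time, applying \eqref{cova} with $s=\infty$ to real and imaginary parts:
\[
\Big|\E\exp\Big(\mathrm{i}u\sum_lU_l\Big)-\prod_l\E\exp(\mathrm{i}uU_l)\Big|\le32\,k\,\alpha(\rho,g)\to0 .\qedhere
\]
\end{proof}

The next lemma gives the usual first-order expansion of the TLS estimate \citep[cf.][]{Gleser,Pesta13,QCC}, arranged so that $\widehat\bbeta$ does not appear on the right-hand side. Put
\[
\bT_n:=\sqrt n\,(\bM_n-\E\bM_n)\,\bb .
\]
Assumption \eqref{longrun} says that $\Var\bT_n\to\beth$.

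\begin{lemma}[Linearization]\label{linear}
Assume \eqref{EIV}, \eqref{delta}, {\rm(M1)} and $\bM_n-\E\bM_n\topr\zero$. Then, with probability tending to one, $\widehat\bbeta$ exists, is unique, and
\[
\sqrt n\,(\widehat\bbeta-\bbeta)=-\bH_n^{-1}\bB\bT_n,\qquad\text{where }\ \bH_n\topr(\bI+\bbeta\bbeta^\top)\bdelta .
\]
\end{lemma}

\begin{proof}
We have $\E\bM_n=n^{-1}\bB^\top\bZ^\top\bZ\bB+\sigma^2\bI$, so $\bM_n\topr\bB^\top\bdelta\bB+\sigma^2\bI$. The smallest eigenvalue of this limit is $\sigma^2$, because $\bB\bb=\zero$. By continuity, $\bA_n:=\bM_n-\lambda_n\bI\topr\bB^\top\bdelta\bB$. The $(p+1)\times p$ matrix $\bJ:=[\bI,\zero]^\top$ satisfies $\bB\bJ=\bI$, and so
\[
\bH_n:=\bB\bA_n\bJ\topr\bB\bB^\top\bdelta=(\bI+\bbeta\bbeta^\top)\bdelta .
\]
Thus $\bH_n$ is invertible with probability tending to one. On that event, no non-zero vector in the kernel of the singular matrix $\bA_n$ has last coordinate zero. The kernel is therefore a line, and by Section~\ref{tls} it is spanned by $[\widehat\bbeta^\top,-1]^\top=\bb+\bJ(\widehat\bbeta-\bbeta)$. Multiplying this vector by $\bB\bA_n$ gives
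\[
\zero=\bB\bM_n\bb+\bH_n(\widehat\bbeta-\bbeta).
\]
It remains to note that $\bB(\E\bM_n)\bb=\sigma^2\bB\bb=\zero$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thma} and~\ref{thmp}]
The centered sequences $\{e_{ij}\}_i$ and $\{e_{ij}^2-\sigma^2\}_i$ are bounded in $L^r$ for $r=2+\omega_j/2$, and $r/(r-2)=1+4/\omega_j$. So Lemma~\ref{moment} applies to them under the assumptions of either theorem. Fix one $q\in(2,4]$ that works for all these sequences.

The $(j,l)$ entry of $\bw_i\bw_i^\top-\E\bw_i\bw_i^\top$ is $\mu_{il}e_{ij}+\mu_{ij}e_{il}+(e_{ij}e_{il}-\E e_{ij}e_{il})$. For any finite $I\subset\mathbb N$, Lemma~\ref{moment} gives
\[
\Big\|\sum_{i\in I}\mu_{il}e_{ij}\Big\|_q^2\le C\sum_{i\in I}\bz_i^\top\bz_i,\qquad
\Big\|\sum_{i\in I}(e_{ij}^2-\sigma^2)\Big\|_q^2\le C|I| .
\]
For $j\ne l$, assumption (M3) allows us to condition on column $l$ and use its entries as the weights. Together with Minkowski's inequality, this gives
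\[
\Big\|\sum_{i\in I}e_{il}e_{ij}\Big\|_q^2\le C\Big\|\sum_{i\in I}e_{il}^2\Big\|_{q/2}\le C|I| .
\]
Consequently, for all $j$ and $l$,
\begin{equation}\label{entry}
\Big\|\sum_{i\in I}(w_{ij}w_{il}-\E w_{ij}w_{il})\Big\|_q^2\le C\sum_{i\in I}(1+\bz_i^\top\bz_i).
\end{equation}
By \eqref{delta}, the averages of $1+\bz_i^\top\bz_i$ converge to $1+\operatorname{tr}\bdelta$.

Taking $I=\{1,\dots,n\}$ in \eqref{entry} shows that $\bM_n-\E\bM_n\topr\zero$, so Lemma~\ref{linear} applies. Next, fix $\bt\in\mathbb{R}^{p+1}\setminus\{\zero\}$ and put $\rho_i:=\bt^\top(\bw_i\bw_i^\top-\E\bw_i\bw_i^\top)\bb$. This sequence is $\alpha$-mixing by (M2), and it satisfies \eqref{key} with $\nu_i=C(1+\bz_i^\top\bz_i)$ by \eqref{entry}. Lemma~\ref{blocks} and \eqref{longrun} give
\[
\bt^\top\bT_n=n^{-1/2}\sum_{i\le n}\rho_i\tod\N(0,\bt^\top\beth\bt).
\]
Hence $\bT_n\tod\N(\zero,\beth)$ by the Cram\'er--Wold theorem, and \eqref{limit} follows from Lemma~\ref{linear} and Slutsky's theorem.
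\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{exa}]
It suffices to treat $\omega=4/\delta$. Take $\beta=1$ and $Z_i=1$, and put
\[
L_k:=\lceil k^{1/(1+\delta)}\rceil,\qquad\pi_k:=\frac1{2k},\qquad d_k:=\sqrt{k/L_k}\ge1 .
\]
Divide $\mathbb N$ into consecutive blocks $I_1,I_2,\dots$ of lengths $L_1,L_2,\dots$. Let $G_i,\eps_i\sim\N(0,1)$ and $\chi_k\sim\text{Bernoulli}(\pi_k)$ be mutually independent, and define
\[
V_k:=1+d_k(\chi_k-\pi_k)\ge\tfrac12,\qquad\Theta_i:=\sqrt{V_k}\,G_i\quad(i\in I_k).
\]
Then $\E V_k=1$ and $\Var V_k=(1-\pi_k)/(2L_k)\to0$. The rows have densities, (M1) holds with $\sigma^2=1$, and (M3) and \eqref{delta} are clear.

\emph{Moments.} For $r:=2+\omega/2=2(1+\delta)/\delta$ we have $d_k^r\le k$. Thus $\|V_k\|_r\le1+d_k\pi_k^{1/r}\le2$, which gives \eqref{mom}.

\emph{Mixing.} Let the event $A$ depend on the rows up to $i$, and $B$ on the rows from $i+h$ on. They are independent unless $i$ and $i+h$ lie in the same block $I_k$. In that case $k>h^{1+\delta}$, and $A$, $B$ are conditionally independent given $\chi_k$. Hence
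\[
|\prob(A\cap B)-\prob(A)\prob(B)|=\big|\Cov\big(\prob(A\mid\chi_k),\prob(B\mid\chi_k)\big)\big|\le\pi_k\le h^{-1-\delta}.
\]

\emph{Long-run variance.} Given all the $V_k$, the vectors $\bw_i\bw_i^\top\bb=(\Theta_i-\eps_i)[1+\Theta_i,1+\eps_i]^\top$ are independent. For $i\in I_k$, the conditional mean and covariance matrix are
\begin{equation}\label{cond}
\begin{bmatrix}V_k\\-1\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}1+2V_k+2V_k^2&1\\1&3+2V_k\end{bmatrix}.
\end{equation}
We have $\E V_k^2\to1$. Also $\sum_k|I_k\cap[1,n]|^2\Var V_k=n/2+o(n)$, since the block containing $n$ has length $o(n)$. The law of total variance gives \eqref{longrun} with
\[
\beth=\begin{bmatrix}11/2&1\\1&5\end{bmatrix}.
\]

\emph{Failure of normality.} For $i\in I_k$ we have $\E(\Theta_i-G_i)^2\le\Var V_k\to0$. The law of large numbers for the i.i.d.\ pairs $(G_i,\eps_i)$ and the Cauchy--Schwarz inequality therefore give $\bM_n-\E\bM_n\topr\zero$. Suppose that $\sqrt n(\widehat\beta-1)$ has a normal limit, possibly degenerate. By Lemma~\ref{linear}, so does $\bB\bT_n=n^{-1/2}\sum_{i\le n}(X_i^2-Y_i^2)$.

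Take $n=L_1+\dots+L_{2K}$ and let $K\to\infty$. Since $L_{2K}\le2L_K$, we have $KL_K\le n\le4KL_K$. Now $\bB\bT_n=n^{-1/2}\sum_{k\le2K}\zeta_k$, where the variables $\zeta_k:=\sum_{i\in I_k}(X_i^2-Y_i^2)$ are independent. By \eqref{cond},
\[
\E(\zeta_k\mid V_k)=L_k(V_k-1),\qquad\Var(\zeta_k\mid V_k)=L_k(6+4V_k+2V_k^2).
\]
In particular $\max_{k\le2K}\E\zeta_k^2/n\le CL_{2K}/n\to0$. If the row sums of an array of independent, uniformly negligible variables $\xi_{nk}$ have a normal limit, then $\sum_k\prob(|\xi_{nk}|>x)\to0$ for every $x>0$ \citep[Theorem~5.15]{Kallenberg}. We would thus have $\sum_{k\le2K}\prob(\zeta_k>\sqrt n/8)\to0$.

However, let $K<k\le2K$ and condition on $\chi_k=1$. Then $\zeta_k$ has mean at least $\frac12\sqrt{kL_k}\ge\sqrt n/4$ and variance at most $CL_kd_k^2\le 2CK=o(n)$. Chebyshev's inequality gives
\[
\sum_{K<k\le2K}\prob(\zeta_k>\sqrt n/8)\ge(1-o(1))\sum_{K<k\le2K}\pi_k\ge\tfrac14-o(1),
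\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exb}]
We adapt Bernstein's classical example of three pairwise independent signs. Take $\bbeta=[1,0]^\top$ and $\bz_i=[(-1)^i,1]^\top$, so that $\bdelta=\bI$. Let $\Theta_{i1},\Theta_{i2},G_i\sim\N(0,1)$ and a single fair sign $R$ be mutually independent. Put
\[
\eps_i:=R\,|G_i|\operatorname{sgn}(\Theta_{i1}\Theta_{i2}).
\]
Each row has law $\N(\zero,\bI)$. Given $R$, the rows are i.i.d., and any two coordinates of a row are independent standard normal variables. Hence any two columns are independent i.i.d.\ sequences, also unconditionally.

Given $R$, the vectors $\bw_i\bw_i^\top\bb$ are independent with mean $\bb$, so they are unconditionally uncorrelated. Their covariance matrices are $2(\bmu_i\bmu_i^\top+\bI)+\bb\bb^\top$. This gives \eqref{longrun} with $\beth=2(\bB^\top\bB+\bI)+\bb\bb^\top$; in particular, $\bT_n$ is bounded in probability. Chebyshev's inequality, applied given $R$, shows that $\bM_n-\E\bM_n\topr\zero$. Lemma~\ref{linear} applies with $\bH_n\topr\operatorname{diag}(2,1)$, and yields
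\[
\sqrt n\,\widehat\beta_2=-n^{-1/2}\sum_{i\le n}(1+\Theta_{i2})(\Theta_{i1}-\eps_i)+o_{\prob}(1).
\]
Given $R$, the summands are i.i.d.\ and centered, with variance $4-4R\kappa$, where $\kappa:=(\E|G_1|)^3\in(0,1)$. The limit law is therefore the equal mixture of $\N(0,4-4\kappa)$ and $\N(0,4+4\kappa)$. Its kurtosis is $3(1+\kappa^2)$, so it is not normal.
\end{proof}

\end{document}
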